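\documentclass[british,DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{babel,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Jset}{\overline{J}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\lv}{\mathbf{l}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qr}{\mathbf{Q}_{red}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\begin{document}

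\title{The speed of decoupling in a network of queueing-inventory systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
\noindent In Otten's supply chain, several exponential queues with attached inventories and lost sales share one supplier, who replenishes the inventory with the largest deficit. In steady state the queues are independent of each other and of the inventories. We ask how fast an ergodic network approaches this product form. For arbitrary queue-length-dependent service rates, we express the time-dependent distribution through a dual process and determine the exact exponential rate of decoupling from the worst initial state. It is the minimum of one number per location, and the number of a location does not depend on the service rates elsewhere. This also yields the exact rate of convergence to equilibrium. For constant service rates, each number solves a finite eigenvalue problem with one free parameter, and from empty queues the distance to the product form is of exact order $t^{-3/2}e^{-\alpha t}$. In this case the decoupling rate $\alpha$ is bounded away from zero over all base stock levels if and only if the supplier's rate exceeds the total demand rate minus the smallest local demand rate.
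\end{abstract}

\noindent\emph{MSC 2010 Subject Classification:} 60K25; 60J27; 90B05; 90B22

\noindent\emph{Keywords:} queueing networks, inventory control, load balancing, relaxation time, Siegmund duality

\section{Introduction}

The object of this paper is the supply chain of Otten~\cite{otten}. At each of several locations, a server works on customer orders and consumes one item of a local inventory per order. During a stockout the server stops and arriving customers are lost. A single supplier produces the items for all locations and sends each one to a location that is furthest below its base stock level.

Otten proved that the stationary distribution has a product form. The queues are distributed as if there were no inventories, and the inventories are distributed as if all service times were zero. In particular, no property of the supplier can be seen in the stationary queue lengths. Production and replenishment are said to decouple asymptotically.

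Our question is \emph{how long this decoupling takes}. The answer determines the planning horizons over which the product form can be used, and it cannot be read off from the steady state. A queue moves only while its location has stock. A long queue also draws items faster than a typical one, so it attracts the supplier and causes stockouts elsewhere. Before equilibrium is reached, all queues therefore interact.

We show that the exponential rate of decoupling nevertheless splits over the locations. For each location, consider the smaller network in which the service times at all \emph{other} locations are zero. The full network decouples exactly as fast as the slowest of these networks with one queue. This holds only for the network as a whole. The rate at which an individual queue decouples can depend on the service rates of the others.

Section~\ref{sec:lit} places the results in the literature, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:time} contains the time-dependent distribution, the exact rates, and their calculation for constant service rates. In Section~\ref{sec:structure} we study how load balancing and the base stock levels affect the rates.

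\section{Related literature and own contributions}\label{sec:lit}

\textit{Literature on separable queueing-inventory models} deals mainly with the steady state. Product forms under lost sales were found by Schwarz, Sauer, Daduna, Kulik, and Szekli~\cite{schwarz}. They were extended to networks with a common supplier in~\cite{okd,otten} and to Jackson networks in a random environment in~\cite{kdo}. Otten, Krenzler, Daduna, and Kruse~\cite{okdk} give Lyapunov criteria for exponential ergodicity of one queue in such an environment. Pang, Sarantsev, Belopolskaya, and Suhov~\cite{pang} bound the convergence rate of one queue in an interactive environment by coupling. In their model, queue and environment do not jump simultaneously, as they do here at every departure.

\medskip
\textit{Literature on relaxation times of networks} offers few exact values. For the $M/M/1$ queue the rate is $(\sqrt{\mu}-\sqrt{\lambda})^2$. Blanc~\cite{blanc} treated two queues in series, and Dieker and Warren~\cite{dieker} treated series of any length, in both cases with constant service rates. Lorek and Szekli~\cite{lorek} bound the spectral gap of unreliable Jackson networks with state-dependent service rates. They also describe the expectation that a bottleneck node determines the speed of convergence, and list partial results for state-independent rates. These papers are the closest to ours. We know of no earlier exact convergence rate for a network of queueing-inventory systems.

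\medskip
\textit{Literature on the methods.} Our dual process combines time reversal with the duality of Siegmund~\cite{siegmund}, as in Diaconis and Fill~\cite{diaconis}. Van Doorn~\cite{vandoorn} used a dual process to study the convergence rate of a single birth-death process. Lemma~\ref{lem:one}(a) adapts the theory of decay parameters of Kingman~\cite{kingman63}. Proposition~\ref{prop:formula} is an instance of the known description of the decay parameter of a quasi-birth-death process by a minimal Perron eigenvalue, see Kijima~\cite{kijima}. The constrained minimum in Proposition~\ref{prop:local} has the form found by Garbit and Raschel~\cite{garbit} for random walks in cones. We prove the versions that we need.

\medskip
\noindent\textbf{Our contributions} all concern ergodic networks.
\begin{itemize}
\item For arbitrary service rates $\mu_j(\cdot)$, we represent the time-dependent distribution by a dual process (Proposition~\ref{prop:dual}). We prove an exact bottleneck principle for the worst-case rates of decoupling and of convergence to equilibrium (Theorem~\ref{thm:main}). The main step is the lower bound in Proposition~\ref{prop:bottleneck}.
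\item For constant service rates, we calculate the decoupling rate (Proposition~\ref{prop:formula}) and the polynomial correction for initially empty queues (Theorem~\ref{thm:sharp}).
\item Again for constant service rates, we find the supplier capacity above which no choice of base stock levels can make decoupling arbitrarily slow (Theorem~\ref{thm:uniform}). We also determine the rate of each individual queue for initially empty queues (Proposition~\ref{prop:local}).
\end{itemize}

\noindent\textbf{Notations and conventions:}
\begin{itemize}
\item $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. We write $\ev_j$ for unit vectors, $\zero$ and $\one$ for constant vectors, and $\wv^{\mv}=\prod_j w_j^{m_j}$. The relation $\nv<\mv$ means $n_j<m_j$ for \emph{every} $j$.
\item $\|\cdot\|$ is the total variation norm, i.e.\ half the $\ell^1$-norm.
\item $c$ and $C$ are positive constants that may change from line to line. They never depend on $t$. Unless stated otherwise, they may depend on the parameters and the initial state. We write $f\asymp g$ if $cg\le f\le Cg$ for large $t$.
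\item For a finite square matrix $M$ with non-negative off-diagonal entries, $s(M)$ is the largest real eigenvalue. We use Perron--Frobenius theory freely. In particular, for irreducible $M$ the eigenvalue $s(M)$ is simple and has positive left and right eigenvectors (Perron vectors). In that case, $M\phi\le a\phi$ with $0\neq\phi\ge0$ implies $s(M)\le a$, with equality if and only if $M\phi=a\phi$.
\end{itemize}

\section{Description of the model}\label{sec:model}

\textbf{Facilities.} The locations are $\Jset=\{1,\dots,J\}$ with $J\ge2$. Location $j$ has Poisson demand of rate $\lambda_j>0$ and a base stock level $b_j\in\N$. With $n\ge1$ customers and at least one item present, it completes services at rate $\mu_j(n)>0$. We put $\mu_j(0)=0$ and $\bv=(b_1,\dots,b_J)$. The supplier finishes items at rate $\nu>0$ unless all inventories are full.

\medskip
\textbf{Routing.} The inventory levels form a vector $\kv\in K=\prod_{j}\{0,\dots,b_j\}$. We omit the number of outstanding orders, which is a function of $\kv$. The \emph{deficit} of location $j$ is $d_j=b_j-k_j$. For $\kv\ne\bv$, the routing probabilities $(p_j(\kv):j\in\Jset)$ are uniform on the locations with maximal deficit. We put $p_j(\bv)=0$.

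\medskip
\textbf{The Markov process} $Z=(X,Y)$ of queue lengths and inventory levels has state space $E=\N_0^J\times K$. For $j\in\Jset$ it jumps from $(\nv,\kv)$ to
\begin{align*}
&(\nv+\ev_j,\kv) &&\text{at rate }\lambda_j\ind{k_j>0},\\
&(\nv-\ev_j,\kv-\ev_j) &&\text{at rate }\mu_j(n_j)\ind{k_j>0},\\
&(\nv,\kv+\ev_j) &&\text{at rate }\nu p_j(\kv).
\end{align*}
Its law with initial state $z$ is $P_z$. Let $V$ be the generator on $K$ of the \emph{replenishments} $\kv\to\kv+\ev_j$. Define matrices on $K$ by
\[
I_j(\kv,\lv)=\ind{\lv=\kv,\ k_j>0},\qquad D_j(\kv,\lv)=\ind{\lv=\kv-\ev_j},\qquad
\Qr=V+\sum_{j\in\Jset}\lambda_j(D_j-I_j).
\]
The reduced generator $\Qr$ describes the inventories when all service times are zero. We call its transition $\kv\to\kv-\ev_j$ a \emph{withdrawal at $j$}. The generator is irreducible. We denote its stationary distribution by $\theta$ and its spectral gap by
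\[
\gamma=\min\{-\operatorname{Re}\omega:\ \omega\ne0\text{ is an eigenvalue of }\Qr\}>0.
\]

\textbf{Standing assumption.} For every $j$ we assume $C_j=\sum_{n\ge0}\prod_{i=1}^n\lambda_j/\mu_j(i)<\infty$. By~\cite[Section~4]{otten}, this is equivalent to ergodicity of $Z$, and the stationary distribution is
\begin{equation}\label{eq:pi}
\pi=\xi\otimes\theta,\qquad \xi(\nv)=\prod_{j\in\Jset}\xi_j(n_j),\qquad
\xi_j(n)=C_j^{-1}\prod_{i=1}^n\frac{\lambda_j}{\mu_j(i)}.
\end{equation}
The service rates need not be bounded or monotone. For $\mv\in(\N_0\cup\{\infty\})^J$ we put
\[
H_j(m_j)=\sum_{n<m_j}\xi_j(n),\qquad H(\mv)=\prod_{j\in\Jset}H_j(m_j).
\]

\section{Time-dependent and limiting behaviour}\label{sec:time}

We construct a \emph{dual process} $\hZ=(U,\hY)$. Let $\hY$ be a Markov process with generator $\Qr$. For $j\in\Jset$ and $m\in\N$, take a Poisson process of rate $\mu_j(m)$. All these processes are independent. The \emph{counter} $U_j$ takes values in $\N_0\cup\{\infty\}$ and moves as follows.
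\begin{itemize}
\item While $\hY_j>0$, it jumps from $m$ to $m+1$ at the points of the Poisson process with index $(j,m)$.
\item It decreases by one at every withdrawal at $j$.
\item The values $0$ and $\infty$ are absorbing.
\end{itemize}
The value $\infty$ can be reached in finite time if and only if $\sum_m1/\mu_j(m)<\infty$. In this case we call $j$ \emph{explosive}. The counters do not influence $\hY$, and each pair $(U_j,\hY)$ is Markov. Two counters of one location that are driven by the same processes remain ordered, because they cannot cross without meeting.

We write $\hP_x$ and $\hE_x$ for the initial state $x=(\mv,\kv)$, and set
\[
\tau_j=\inf\{t:U_j(t)=0\},\qquad \sigma=\min_{j\in\Jset}\tau_j,\qquad R_x(t)=\hP_x(t<\sigma<\infty).
\]

\begin{prop}\label{prop:dual}
For all $\mv\in(\N\cup\{\infty\})^J$, $\kv\in K$, $(\nv,\lv)\in E$ and $t\ge0$,
\begin{equation}\label{eq:dual}
\sum_{\nv'<\mv}\xi(\nv')\,P_{(\nv',\kv)}\big(Z(t)=(\nv,\lv)\big)
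=\xi(\nv)\,\hP_{(\mv,\kv)}\big(\nv<U(t),\ \hY(t)=\lv\big).
\end{equation}
\end{prop}

\begin{proof}
Divide the left side by $\xi(\nv)$ and regard the result as a row vector $f_{\nv}(t)$ indexed by $\lv$. Its entries are at most $1/\theta(\kv)$, because the initial measure is dominated by $\pi/\theta(\kv)$. We insert $\lambda_j\xi(\nv)=\mu_j(n_j+1)\xi(\nv+\ev_j)$ into the forward equations of $Z$ and obtain
\begin{equation}\label{eq:ode}
f_{\nv}'=\sum_{j}\mu_j(n_j)(f_{\nv-\ev_j}-f_{\nv})I_j+f_{\nv}V+\sum_{j}\lambda_j(f_{\nv+\ev_j}D_j-f_{\nv}I_j).
\end{equation}
Terms with $n_j=0$ are absent from the first sum.

Let $g_{\nv}(t)$ have the entries $\hP_{(\mv,\kv)}(\nv<U(t),\hY(t)=\lv)$. The set $\{\nv<U,\hY=\lv\}$ is entered and left at bounded rates. An upward jump of $U_j$ enters it exactly when $U_j=n_j\ge1$ and $U_i>n_i$ for all $i\ne j$. This contributes $\mu_j(n_j)(g_{\nv-\ev_j}-g_{\nv})I_j$ to $g'_{\nv}$. Replenishments contribute $g_{\nv}V$. A withdrawal at $j$ leaves the set at rate $\lambda_j\ind{l_j>0}$ and enters it from $\{\nv+\ev_j<U,\hY=\lv+\ev_j\}$. Hence $g$ also solves~\eqref{eq:ode}, and $g(0)=f(0)$.

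It remains to show that a bounded solution $e$ of~\eqref{eq:ode} with $e(0)=0$ vanishes. For fixed $\lv$, the first sum in~\eqref{eq:ode} is the generator of a pure death process, applied to the function $\nv\mapsto e_{\nv}(t)(\lv)$. On each box $\{0,\dots,N\}^J$ it generates stochastic matrices. The other terms are bounded by $C\sup_{\nv,\lv}|e(t)|$. Variation of constants on each box gives $\sup|e(t)|\le C\int_0^t\sup|e(t')|\,dt'$, and Gronwall's lemma gives $e=0$.
\end{proof}

\begin{rem}\label{rem:ie}
For $\mv=\one$, formula~\eqref{eq:dual} gives the law of $Z(t)$ for initially empty queues. It covers every other initial state as well: by inclusion--exclusion, a point mass on $\N_0^J$ is a linear combination of at most $2^J$ measures $\xi\ind{\cdot<\mv}$ with $\mv\in\N^J$.

For $\mv=(\infty,\dots,\infty)$, the formula says that an initial law $\xi\otimes\eta$ evolves into $\xi\otimes\eta e^{t\Qr}$. This special case reflects Burke's theorem for birth-death queues with constant arrival rate~\cite[Section~2.1]{kelly}.
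\end{rem}

Thus a network whose law has the form $\xi\otimes\eta$ keeps this form. We measure decoupling by the distance to the law of this form that has the correct inventory marginal.

\begin{definition}
For $z\in E$, the \emph{distance to the product form} and the \emph{distance to equilibrium} are
\[
\Delta_z(t)=\big\|P_z(Z(t)\in\cdot)-\xi\otimes P_z(Y(t)\in\cdot)\big\|,\qquad
\Delta^{\pi}_z(t)=\big\|P_z(Z(t)\in\cdot)-\pi\big\|.
\]
\end{definition}

Let $\mathcal S=\N^J\times K$. Let $\mathcal S_\infty$ be the larger set in which the explosive counters may also equal $\infty$.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] For $x=(\mv,\kv)\in\mathcal S_\infty$ we have $\hP_x(\tau_j=\infty)=H_j(m_j)$ and $\hP_x(\sigma=\infty)=H(\mv)$. On $\{\tau_j=\infty\}$, $U_j(t)\to\infty$ almost surely.
\item[(b)] For $x\in\mathcal S$ and $y\in\mathcal S_\infty$ we have $\hP_x(\hZ(1)=y)>0$ and $R_x(t)\ge cR_y(t)$.
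\end{enumerate}
\end{lem}

\begin{proof}
(a) The time with stock at location $j$,
\[
L_j(t)=\int_0^t\ind{\hY_j(t')>0}\,dt',
\]
tends to infinity. Measured on this clock, $U_j$ is a birth-death process with birth rates $\mu_j(\cdot)$ and death rate $\lambda_j$, absorbed at $0$. It tends to infinity unless it is absorbed, and the gambler's ruin formula gives the survival probability $H_j(m_j)$. Summing~\eqref{eq:dual} over $(\nv,\lv)$ gives $H(\mv)=\hE_x H(U(t))$. The right side tends to $\hP_x(\sigma=\infty)$.

(b) Let $y=(\mv,\kv)$. Replenishments lead $\hY$ to $\bv$. There each counter can be raised, to $\infty$ if it is explosive. It can also be lowered by one through a withdrawal and a replenishment. So $\hZ$ can reach $(\mv+\bv-\kv,\bv)$, and withdrawals then lead to $y$. Each step can take place in an arbitrarily short time. Finally, $R_x(t)\ge R_x(t+1)\ge\hP_x(\hZ(1)=y)R_y(t)$.
\end{proof}

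\begin{prop}\label{prop:sandwich}
For $z=(\zero,\kv)$ and $x=(\one,\kv)$,
\begin{equation}\label{eq:sandwich}
P_z(X(t)=\zero)-\xi(\zero)=R_x(t)\le\Delta_z(t)\le R_x(t)/\xi(\zero).
\end{equation}
For arbitrary $z\in E$ and $x\in\mathcal S$ we have $\Delta_z(t)\le CR_x(t)$.
\end{prop}

\begin{proof}
Let $x=(\mv,\kv)\in\mathcal S$. From the measure in~\eqref{eq:dual}, subtract the product of $\xi$ with its inventory marginal. The difference at $(\nv,\lv)$ is
\[
\xi(\nv)\,\hE_x\big[\ind{\nv<U(t)}-H(U(t));\ \hY(t)=\lv\big].
\]
Its norm is at most $\hE_x[H(U(t))(1-H(U(t)))]$. This is at most $\hE_x[1-H(U(t));\sigma>t]$, which equals $R_x(t)$ by Lemma~\ref{lem:basic}(a). The mass of the difference on $\{\nv=\zero\}$ is exactly $\xi(\zero)R_x(t)$. For $\mv=\one$ we obtain~\eqref{eq:sandwich}. The last statement follows from Remark~\ref{rem:ie} and Lemma~\ref{lem:basic}(b).
\end{proof}

\subsection{The exact rates}

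Let $T_j$ be the generator of $(U_j,\hY)$, restricted to $\N\times K$. It is block tridiagonal with
\[
T_j(m,m-1)=\lambda_jD_j,\qquad T_j(m,m)=\Qr-\lambda_jD_j-\mu_j(m)I_j,\qquad T_j(m,m+1)=\mu_j(m)I_j.
\]

\begin{definition}
For a finite non-empty set $F\subset\N\times K$, let $T_j^F$ be the restriction of $T_j$ to $F$. We put
\[
\alpha_j=\inf_F\big(-s(T_j^F)\big)\ge0,\qquad \alpha=\min_{j\in\Jset}\alpha_j.
\]
Location $j$ is a \emph{bottleneck} if $\alpha_j=\alpha$.
\end{definition}

Note that $\alpha_j$ does not involve $\mu_i(\cdot)$ for $i\ne j$. The matrix $T_j$ is irreducible by Lemma~\ref{lem:basic}(b), and $s(T_j^F)$ increases with $F$. So the infimum may be restricted to sets $F\supset\{1\}\times K$ with irreducible $T_j^F$. We call these sets \emph{admissible}. They satisfy $s(T_j^F)<0$, and every finite set is contained in one of them.

\begin{lem}\label{lem:one}
Let $j\in\Jset$.
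\begin{enumerate}
\item[(a)] For each initial state in $\N\times K$ we have $\hP(t<\tau_j<\infty)\le Ce^{-\alpha_jt}$ and
$t^{-1}\log\hP(t<\tau_j<\infty)\to-\alpha_j$.
\item[(b)] If $0<a<\alpha_j$ and $\kv\in K$, then $\inf_{m\in\N}\hE_{(m,\kv)}[e^{a\tau_j};\tau_j<\infty]=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $p_t$ be the transition function of $(U_j,\hY)$ on $\N\times K$. For an admissible $F$ containing $x$, the right Perron vector shows that $e^{tT_j^F}(x,x)\le e^{ts(T_j^F)}\le e^{-\alpha_jt}$. Letting $F$ increase gives $p_t(x,x)\le e^{-\alpha_jt}$. From $p_t(x,y)p_1(y,x)\le p_{t+1}(x,x)$ we get $p_t(x,y)\le Ce^{-\alpha_jt}$ for each $y$. The defective density of $\tau_j$ is $\lambda_j\sum_{\lv:l_j>0}p_t(x,(1,\lv))$. Integration gives the upper bound if $\alpha_j>0$, and the bound is trivial if $\alpha_j=0$.

Conversely, the process stays in $F$ until time $t$ with probability at least $ce^{ts(T_j^F)}$. From every state of the finite set $F$ the event $\{\tau_j<\infty\}$ has positive probability. Hence $\hP(t<\tau_j<\infty)\ge ce^{ts(T_j^F)}$, and the limit follows.

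(b) Denote the expectation by $u(m,\kv)$. It is finite by (a). Start in $(1,\kv)$, and let $\zeta_N$ be the first time at which $\hY=\kv$ and $N\le U_j<\infty$. The counter is bounded on $\{\tau_j<\infty\}$. So the strong Markov property and dominated convergence give
\begin{equation}\label{eq:small}
\hE\big[u(U_j(\zeta_N),\kv);\zeta_N<\infty\big]\le\hE\big[e^{a\tau_j};\zeta_N<\tau_j<\infty\big]\longrightarrow0\qquad(N\to\infty).
\end{equation}
If $j$ is not explosive, all $\zeta_N$ are finite on $\{\tau_j=\infty\}$. This event has positive probability, so the claim follows.

Let $j$ be explosive and $k_j>0$. With positive probability the counter explodes before $\hY$ jumps, and then $U_j(\zeta_N)=N$ for all $N$. So~\eqref{eq:small} gives $u(N,\kv)\to0$. If $k_j=0$, the counter rests until the stockout ends, at time $\eta$ say. Therefore
\[
u(N,\kv)=\sum_{\lv:\,l_j>0}\hE\big[e^{a\eta};\hY(\eta)=\lv\big]\,u(N,\lv).
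\]
The coefficients do not depend on $N$, and they are finite because $u$ is finite and positive. Again $u(N,\kv)\to0$.
\end{proof}

The next proposition compares the first absorption of any counter with the absorption of a single counter. Its lower bound is the delicate part. An inventory path that makes $U_j$ hit zero late might drive another counter to zero much earlier. Proposition~\ref{prop:local} shows that this does occur.

\begin{prop}\label{prop:bottleneck}
For $x\in\mathcal S$ we have $R_x(t)\le Ce^{-\alpha t}$ and $t^{-1}\log R_x(t)\to-\alpha$.
\end{prop}

\begin{proof}
The upper bound follows from $R_x(t)\le\sum_j\hP_x(t<\tau_j<\infty)$. By Lemma~\ref{lem:basic}(b), it suffices to prove the limit for the state $o=(\one,\bv)$.

\textbf{The limit exists.} For $i\in\Jset$ let $q_i(t)=\hP_o(\sigma>t,\ U_i(t)=1,\ \hY(t)=\bv)$. Raising the initial values of the other counters can only enlarge this event. The Markov property thus gives $q_i(t+t')\ge q_i(t)q_i(t')$. Moreover, $1\ge q_i(t)\ge\exp(-(\mu_i(1)+\sum_j\lambda_j)t)$. By Fekete's lemma, $t^{-1}\log q_i(t)$ has a finite limit.

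The defective density of $\sigma$ is $h(t)=\sum_i\lambda_i\hP_o(\sigma>t,U_i(t)=1,\hY_i(t)>0)$. It satisfies
\[
\sum_i\lambda_iq_i(t)\le h(t)\le C\sum_iq_i(t+1).
\]
For the second inequality, consider any state with $U_i=1$. With probability bounded away from zero, the next unit of time brings no withdrawal and no jump of $U_i$, and it ends with $\hY=\bv$. Hence $t^{-1}\log h(t)$ converges to some $-\alpha^*\le0$. Since $R_o(t)=\int_t^\infty h\le1$, also $t^{-1}\log R_o(t)\to-\alpha^*$. The upper bound shows that $\alpha^*\ge\alpha$.

\textbf{The limit equals $-\alpha$.} Suppose that $\alpha^*>\alpha_j$ for some $j$. Choose an admissible $F$ with $a:=-s(T_j^F)<\alpha^*$. Let $\phi$ be a right Perron vector of $T_j^F$ with $1\le\phi\le C_0$. Put $v(y)=\hE_y[e^{a\sigma};\sigma<\infty]$. Since $a<\alpha^*$, we have $v(o)<\infty$. Furthermore,
\[
\hE_o\big[v(\hZ(t));\sigma>t\big]\le e^{-at}v(o),\qquad \hP_o(\sigma>t)\ge\xi(\zero).
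\]
Taking $t$ large, we find a state $y\in\mathcal S_\infty$ with $v(y)\le1/(2C_0)$.

Start $\hZ$ in $y$. Add a second counter $U_j'\le U_j$ for location $j$, which starts at $1$ and is driven by the same processes. Let $\eta$ be the exit time of $(U_j',\hY)$ from $F$. Then
\[
e^{at}\phi\big(U_j'(t),\hY(t)\big)\ind{\eta>t}
\]
is a martingale for the joint filtration, with initial value at least $1$. Optional stopping at $\sigma\wedge t$ yields
\[
1\le C_0\,v(y)+C_0\,e^{at}\,\hP_y(\sigma>t,\ \eta>t).
\]
Therefore $\hP_y(\sigma>t,\eta>t)\ge e^{-at}/(2C_0)$.

Now replace $U_j$ by $U_j'$. The result is a dual process started in some $y'\in\mathcal S_\infty$. On $\{\sigma>t,\eta>t\}$ all its counters are positive at time $t$, and $(U'_j(t),\hY(t))\in F$. From there $U_j'$ hits zero with probability bounded away from zero. Thus $R_{y'}(t)\ge ce^{-at}$. Lemma~\ref{lem:basic}(b) gives $R_o(t)\ge ce^{-at}$, which contradicts $a<\alpha^*$.
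\end{proof}

\begin{thm}\label{thm:main}
Let $Z$ be ergodic, with arbitrary service rates $\mu_j(\cdot)$.
\begin{enumerate}
\item[(a)] For every $z\in E$ we have $\Delta_z(t)\le Ce^{-\alpha t}$. If $z=(\zero,\kv)$, then
\[
\lim_{t\to\infty}\frac1t\log\Delta_z(t)=-\min\{\alpha_1,\dots,\alpha_J\}.
\]
\item[(b)] The rate of convergence to equilibrium is given by
\[
\max_{z\in E}\ \limsup_{t\to\infty}\frac1t\log\Delta_z^{\pi}(t)=-\min\{\gamma,\alpha_1,\dots,\alpha_J\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) combines Propositions~\ref{prop:sandwich} and~\ref{prop:bottleneck}.

For (b), let $x=(\mv,\kv)\in\mathcal S$ and let $\phi:K\to\mathbb C$ satisfy $\theta\phi=0$. Multiply~\eqref{eq:dual} by $\phi(\lv)$ and sum over $(\nv,\lv)$. By Lemma~\ref{lem:basic}(a), the right side becomes $\hE_x[\phi(\hY(t));\sigma=\infty]$. The strong Markov property at $\sigma$ then gives
\begin{equation}\label{eq:marginal}
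\sum_{\nv<\mv}\xi(\nv)\,\EE_{(\nv,\kv)}\phi(Y(t))
=(e^{t\Qr}\phi)(\kv)-\hE_x\big[(e^{(t-\sigma)\Qr}\phi)(\hY(\sigma));\sigma\le t\big]+O(R_x(t)).
\end{equation}

The inequality ``$\le$'' in (b) is trivial if $\alpha=0$. Otherwise let $0<a<\min\{\gamma,\alpha\}$. Then $|e^{t\Qr}\phi|\le Ce^{-at}$ and $\hE_x[e^{a\sigma};\sigma<\infty]<\infty$, so~\eqref{eq:marginal} is $O(e^{-at})$. Remark~\ref{rem:ie} gives $\|P_z(Y(t)\in\cdot)-\theta\|=O(e^{-at})$ for every $z$. Together with (a), this proves ``$\le$''.

If $\alpha\le\gamma$, equality is attained at $z=(\zero,\kv)$, since $\Delta_z^\pi(t)\ge R_{(\one,\kv)}(t)$ by~\eqref{eq:sandwich}. Let $\gamma<\alpha$. Choose an eigenvector $\Qr\phi=\omega\phi$ with $\operatorname{Re}\omega=-\gamma$, and normalise it so that $\max|\phi|=\phi(\kv)=1$ for some $\kv$. It satisfies $\theta\phi=0$. By Lemma~\ref{lem:one}(b), we can choose $\mv\in\N^J$ such that
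\[
\hE_x[e^{\gamma\sigma};\sigma<\infty]\le\sum_j\hE_{(m_j,\kv)}[e^{\gamma\tau_j};\tau_j<\infty]\le\tfrac12.
\]
The modulus of~\eqref{eq:marginal} is then at least $\frac12e^{-\gamma t}-Ce^{-\alpha t}$. So one of the finitely many states $(\nv,\kv)$ with $\nv<\mv$ attains equality.
\end{proof}

\begin{rem}
Set the service times at all locations except $j$ to zero. The proofs of Propositions~\ref{prop:dual} and~\ref{prop:sandwich} apply to this network with the single counter $U_j$. By Lemma~\ref{lem:one}(a), its decoupling rate is $\alpha_j$. This is the interpretation of Theorem~\ref{thm:main} given in the introduction.
\end{rem}

\subsection{Calculation of \texorpdfstring{$\alpha_j$}{}: constant service rates}\label{sec:constant}

From now on let $\mu_j(n)=\mu_j$ for all $n\ge1$ and $j\in\Jset$, with $\rho_j=\lambda_j/\mu_j<1$. For $\wv\in(0,\infty)^J$ define the irreducible matrix
\[
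M(\wv)=\Qr+\sum_{j\in\Jset}\big(\lambda_j(w_j^{-1}-1)D_j+\mu_j(w_j-1)I_j\big).
\]
As long as the counters with $w_j\neq1$ are positive, the generator of $\hZ$ maps $\wv^{\mv}\phi(\kv)$ to $\wv^{\mv}(M(\wv)\phi)(\kv)$. The jump rates and jump sizes are bounded. Hence, for a right Perron vector $\phi$ of $M(\wv)$, the process
\begin{equation}\label{eq:martingale}
e^{-s(M(\wv))t}\,\wv^{U(t)}\,\phi(\hY(t))
\end{equation}
is a positive martingale when stopped at $\min\{\tau_j:w_j\neq1\}$.

Write $M_j(w)$ for $M(\wv)$ with $w_j=w$ and all other coordinates equal to $1$. Let $\Qr^{j,r}$ be the reduced generator with $\lambda_j$ replaced by $r$. Direct substitution shows that
\begin{equation}\label{eq:kappa}
M_j(\lambda_j/r)=\Qr^{j,r}-\kappa_j(r)I_j,\qquad \kappa_j(r)=\frac{(r-\lambda_j)(\mu_j-r)}{r}.
\end{equation}

\begin{prop}\label{prop:formula}
For constant service rates,
\begin{equation}\label{eq:formula}
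\alpha_j=-\min_{w>0}s(M_j(w))=-\min_{\lambda_j<r<\mu_j}s\big(\Qr^{j,r}-\kappa_j(r)I_j\big)>0.
\end{equation}
\end{prop}

\begin{proof}
By~\eqref{eq:kappa}, $s(M_j(\lambda_j/r))$ has the sign of $-\kappa_j(r)$. By continuity, both minima exist, agree, and are negative.

Let $\phi$ be a right Perron vector of $M_j(w)$. The function $f(m,\kv)=w^m\phi(\kv)$ satisfies $T_j^Ff\le s(M_j(w))f$ on each admissible $F$. Hence $\alpha_j\ge-s(M_j(w))$ for every $w>0$.

Conversely, let $0<a<\alpha_j$. By Lemma~\ref{lem:one}(a), the matrix
\[
G_a(\kv,\lv)=\hE_{(1,\kv)}\big[e^{a\tau_j};\tau_j<\infty,\ \hY(\tau_j)=\lv\big]
\]
is finite. The corresponding matrix for the initial value $m$ is $G_a^m$. Conditioning on the first jump gives
\[
\lambda_jD_j+(\Qr-\lambda_jD_j-\mu_jI_j)G_a+\mu_jI_jG_a^2=-aG_a.
\]
The spectral radius $w$ of $G_a$ is positive, since $G_a(\lv,\lv)>0$ whenever $l_j<b_j$. Apply the equation to a non-negative eigenvector $\phi$ for $w$ and divide by $w$. The result is $M_j(w)\phi=-a\phi$, so $s(M_j(w))=-a$. Letting $a\uparrow\alpha_j$ completes the proof.
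\end{proof}

We fix a minimiser $w_j^*\in(\rho_j,1)$ and a right Perron vector $\phi_j$ of $M_j(w_j^*)$. Fatou's lemma, applied to~\eqref{eq:martingale}, gives
\begin{equation}\label{eq:moment}
\hE_{(m,\kv)}\big[e^{\alpha_j\tau_j}\phi_j(\hY(\tau_j));\tau_j<\infty\big]\le(w_j^*)^m\phi_j(\kv).
\end{equation}

For the polynomial correction we use the Drmota--Lalley--Woods theorem (\cite{drmota}, \cite[Theorem~VII.6]{flajolet}) in the following form. Let $\mathbf y=u\,\Phi(\mathbf y)$ be a finite system, where $\Phi$ is a non-linear polynomial map with non-negative coefficients and a strongly connected dependency graph. Suppose that each component $y_i(u)$ of the power series solution has eventually positive coefficients. Then there are $u_0>0$ and $c_i>0$ such that the $N$th coefficient of $y_i$ is asymptotic to $c_iu_0^{-N}N^{-3/2}$.

\begin{lem}\label{lem:sharp}
For constant service rates, the limit
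\[
c_j(m,\kv)=\lim_{t\to\infty}t^{3/2}e^{\alpha_jt}\,\hP_{(m,\kv)}(t<\tau_j<\infty)
\]
exists and is positive for all $(m,\kv)\in\N\times K$. With $C$ independent of $(m,\kv)$,
\begin{equation}\label{eq:uniform}
\hP_{(m,\kv)}(t<\tau_j<\infty)\le C\,(w_j^*)^{m/2}(1+t)^{-3/2}e^{-\alpha_jt},\qquad t\ge0.
\end{equation}
\end{lem}

\begin{proof}
Uniformise $(U_j,\hY)$ at a rate $c_0$ that is strictly larger than all its total jump rates. Let $\Gamma(u)(\kv,\lv)$ be the generating function of the number of steps from $(1,\kv)$ until the counter hits zero, on the event that the inventory is then $\lv$. A first-step decomposition gives
\[
\Gamma=\frac{u}{c_0}\Big(\lambda_jD_j+c_0\Gamma+(\Qr-\lambda_jD_j-\mu_jI_j)\Gamma+\mu_jI_j\Gamma^2\Big).
\]
The columns outside $K'=\{\lv:l_j<b_j\}$ vanish, so we take the entries in $K\times K'$ as unknowns. The system is non-linear and has non-negative coefficients. Each unknown has eventually positive coefficients, by Lemma~\ref{lem:basic}(b) and because the uniformised chain can pause.

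The equation for $(\kv,\lv)$ involves $(\kv',\lv)$ whenever $\kv\to\kv'$ is a replenishment or a withdrawal at some $i\ne j$. Hence $(\kv,\lv)$ leads to $(\bv,\lv)$ in the dependency graph, and $(\bv,\lv)$ leads to every $(\kv',\lv)$ with $k_j'=b_j$. Through $\Gamma^2$, the equation for $(\bv,\lv)$ also involves $(\bv,\lv')$ and $(\lv',\lv)$ for all $\lv'\in K'$. So the graph is strongly connected, and the theorem applies.

Let $g(t)(\kv,\lv)$ be the density of $\tau_j$ on $\{\hY(\tau_j)=\lv\}$ under $\hP_{(1,\kv)}$. If $\Gamma_N$ denotes the $N$th coefficient of $\Gamma$, then
\[
g(t)=\sum_{N\ge1}\Gamma_N\,c_0e^{-c_0t}\frac{(c_0t)^{N-1}}{(N-1)!}.
\]
By concentration of the Poisson distribution with mean $c_0t/u_0$, the matrix $t^{3/2}e^{c_0(1-1/u_0)t}g(t)$ converges, and its limit is positive on $K\times K'$. Lemma~\ref{lem:one}(a) identifies $c_0(1-1/u_0)$ as $\alpha_j$.

Put $f(t)=e^{\alpha_jt}g(t)$ and $G=\int_0^\infty f$. The entries of $f(t)$ are at most $C(1+t)^{-3/2}$. By~\eqref{eq:moment}, the entries of $G^i$ are at most $C(w_j^*)^i$, uniformly in $i\ge0$. For the initial value $m$, the density matrix of $\tau_j$ is $e^{-\alpha_jt}f^{*m}(t)$. Splitting each convolution integral at $t/2$ shows by induction that $t^{3/2}f^{*m}(t)$ converges, with a positive limit on $K\times K'$.

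In the $m$-fold convolution, one of the $m$ time arguments is at least $t/m$. We bound that factor and integrate out the others. This shows that the entries of $f^{*m}(t)$ are at most
\[
Cm\,(1+t/m)^{-3/2}(w_j^*)^{m-1}\le Cm^{5/2}(w_j^*)^m(1+t)^{-3/2}\le C(w_j^*)^{m/2}(1+t)^{-3/2},
\]
with constants independent of $m$. Integrating the density over $(t,\infty)$ gives both claims.
\end{proof}

\begin{thm}\label{thm:sharp}
Let the service rates be constant and let $z=(\zero,\kv)$. There is a constant $c_z\in(0,\infty)$ such that
\[
P_z(X(t)=\zero)-\xi(\zero)\sim c_z\,t^{-3/2}e^{-\alpha t}\qquad(t\to\infty).
\]
Moreover, $\Delta_z(t)\asymp t^{-3/2}e^{-\alpha t}$. If $\alpha<\gamma$, then also $\Delta_z^\pi(t)\asymp t^{-3/2}e^{-\alpha t}$.
\end{thm}

\begin{proof}
\textbf{An estimate for two counters.} Let $i\ne j$. On $\mathcal S$, the functions $f_i=(w_i^*)^{m_i}\phi_i(\kv)$ and $f_j=(w_j^*)^{m_j}\phi_j(\kv)$ are eigenfunctions of the dual generator, with eigenvalues $-\alpha_i$ and $-\alpha_j$. For $f=\sqrt{f_if_j}$ and any transition $x\to y$,
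\[
\frac{f(y)}{f(x)}\le\frac12\left(\frac{f_i(y)}{f_i(x)}+\frac{f_j(y)}{f_j(x)}\right).
\]
The inequality is strict for an upward jump of $U_j$. Let $\wv$ have the coordinates $\sqrt{w_i^*}$ and $\sqrt{w_j^*}$ at $i$ and $j$, and $1$ elsewhere. Summing over the transitions gives
\[
M(\wv)\sqrt{\phi_i\phi_j}\le-\tfrac12(\alpha_i+\alpha_j)\sqrt{\phi_i\phi_j},
\]
with strict inequality in the rows with $k_j>0$. Hence $s(M(\wv))=-\alpha-\varepsilon$ for some $\varepsilon>0$. By~\eqref{eq:martingale} and Fatou's lemma,
\begin{equation}\label{eq:cross}
\hE_x\big[e^{(\alpha+\varepsilon)\sigma}(w_j^*)^{U_j(\sigma)/2};\ \sigma=\tau_i<\infty\big]<\infty,\qquad x\in\mathcal S.
\end{equation}

\textbf{The contribution of a bottleneck.} Let $\alpha_j=\alpha$. For a dual state $x$ with $m_j\geq1$, write $\Pi_t(x)=\hP_x(t<\tau_j<\infty)$. This depends only on $(m_j,\kv)$. For $x\in\mathcal S$, the strong Markov property gives
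\[
\hP_x(t<\sigma=\tau_j<\infty)=\Pi_t(x)-\hE_x\big[\Pi_{(t-\sigma)^+}(\hZ(\sigma));\ \sigma<\tau_j\big].
\]
Multiply by $t^{3/2}e^{\alpha t}$. By~\eqref{eq:uniform} and $t\le(1+\sigma)(1+(t-\sigma)^+)$, the integrand is then at most
\[
C(1+\sigma)^{3/2}e^{\alpha\sigma}(w_j^*)^{U_j(\sigma)/2}.
\]
This is integrable on $\{\sigma<\tau_j\}$ by~\eqref{eq:cross}. Dominated convergence yields
\begin{equation}\label{eq:constant}
\lim_{t\to\infty}t^{3/2}e^{\alpha t}\,\hP_x(t<\sigma=\tau_j<\infty)
=c_j(m_j,\kv)-\hE_x\big[e^{\alpha\sigma}c_j(U_j(\sigma),\hY(\sigma));\sigma<\tau_j\big].
\end{equation}

The function $c_j$ is bounded. By~\eqref{eq:moment} and $\alpha\le\alpha_i$, the last expectation is therefore at most $C\sum_{i\ne j}(w_i^*)^{m_i}$, with $C$ independent of $x$. So~\eqref{eq:constant} is positive if $(m_j,\kv)$ is fixed and the other counters start high enough. Any $x\in\mathcal S$ leads to such a state $y$ by Lemma~\ref{lem:basic}(b), and
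\[
\hP_x(t<\sigma=\tau_j<\infty)\ge\hP_x(\hZ(1)=y)\,\hP_y(t<\sigma=\tau_j<\infty).
\]
Thus~\eqref{eq:constant} is positive for every $x\in\mathcal S$.

\textbf{Conclusion.} A location with $\alpha_j>\alpha$ contributes only $O(e^{-\alpha_jt})$ to $R_x(t)$. Summing~\eqref{eq:constant} over the bottlenecks gives $R_x(t)\sim c_zt^{-3/2}e^{-\alpha t}$ for $x=(\one,\kv)$. The first two claims, and the lower bound for $\Delta_z^\pi$, now follow from~\eqref{eq:sandwich}.

If $\alpha<a<\gamma$, the modulus of~\eqref{eq:marginal} is at most
\[
Ce^{-at}\Big(1+a\int_0^te^{at'}R_x(t')\,dt'\Big)+CR_x(t)=O(t^{-3/2}e^{-\alpha t}).
\]
Together with the bound for $\Delta_z$, this gives the upper bound for $\Delta^\pi_z$.
\end{proof}

\begin{rem}
The proofs in Section~\ref{sec:time} use only two properties of $V$. It does not depend on the queue lengths, and its transitions lead from every state to $\bv$. They therefore also cover other non-idling routing rules based on the inventory levels, and the transfer channel of~\cite{otten}. The next section uses the strict priorities.
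\end{rem}

\section{Structural properties of the decoupling rate}\label{sec:structure}

The service rates remain constant. Let $A_j=\sum_{\kv:k_j>0}\theta(\kv)$ be the stationary probability that location $j$ has stock. Write $\EE^{j,r}_{\kv}$ for the expectation when $\hY$ has generator $\Qr^{j,r}$ and starts in $\kv$. By the Feynman--Kac formula,
\begin{equation}\label{eq:fk}
s\big(\Qr^{j,r}-\kappa I_j\big)=\lim_{t\to\infty}\frac1t\log\EE^{j,r}_{\kv}\,e^{-\kappa L_j(t)}.
\end{equation}
We combine this with a coupling of the kind that is usual for shortest-queue routing.

\begin{lem}\label{lem:coupling}
Consider two reduced processes, the second with primed parameters. Let $h\in\N_0$, and suppose that $\nu\ge\nu'$, $\lambda_i\le\lambda_i'$ and $b_i\le b_i'+h$ for all $i$. Then there is a coupling that preserves the relation ``$d_i\le d_i'+h$ for all $i$''.
\end{lem}

\begin{proof}
Use common demand and supply events, additional supply events for the first process, and additional demand events for the second. The additional events preserve the relation. So does a common demand at $i$, because $\min\{d_i+1,b_i\}\le\min\{d_i'+1,b_i'\}+h$.

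At a common supply event, break ties in both processes by the same uniformly random ranking of the locations. The relation can only fail if the second process serves a location $i$ with $d_i=d_i'+h$. In that case $d_i\ge1$, the location $i$ maximises $d$, and every maximiser of $d$ also maximises $d'$. So the first process serves $i$ as well.
\end{proof}

\paragraph{Dependence on the parameters}

\begin{prop}\label{prop:mono}
Let the service rates be constant.
\begin{enumerate}
\item[(a)] Within the ergodic region, $\alpha_j$ is non-decreasing in $\nu$, $\mu_j$ and $b_j$. It is non-increasing in every demand rate and in $b_i$ for $i\ne j$.
\item[(b)] We have $\alpha_j\le A_j\big(\sqrt{\mu_j}-\sqrt{\lambda_j}\big)^2$. The ratio of the two sides tends to $1$ as $\mu_j\downarrow\lambda_j$ with the other parameters fixed.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The matrix $\Qr^{j,r}$ involves neither $\lambda_j$ nor $\mu_j$. Raising $\mu_j$ or lowering $\lambda_j$ enlarges the interval in~\eqref{eq:formula} and increases $\kappa_j$ on the old interval. This settles these two parameters.

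For the others, apply Lemma~\ref{lem:coupling} to $\Qr^{j,r}$, starting with full inventories. If $b_j=b_j'+h$, the coupling gives $\hY_j\ge\hY_j'$ and hence $L_j\ge L_j'$. Then $\alpha_j\ge\alpha_j'$ by~\eqref{eq:formula} and~\eqref{eq:fk}. Take $h=1$ for the statement on $b_j$, and $h=0$ for the remaining statements.

(b) Jensen's inequality in~\eqref{eq:fk} bounds $-s(\Qr^{j,r}-\kappa_j(r)I_j)$ by $\kappa_j(r)$ times the stationary probability of $\{k_j>0\}$ under $\Qr^{j,r}$. For $r>\lambda_j$ this probability is at most $A_j$, by Lemma~\ref{lem:coupling}. The maximum of $\kappa_j$ is $(\sqrt{\mu_j}-\sqrt{\lambda_j})^2$, attained at $r=\sqrt{\lambda_j\mu_j}$. This proves the inequality.

The simple eigenvalue $s(\Qr^{j,r}-\kappa I_j)$ is smooth in $(r,\kappa)$ and vanishes for $\kappa=0$. Its derivative in $\kappa$ at $(\lambda_j,0)$ is $-A_j$. Choosing $r=\sqrt{\lambda_j\mu_j}$ in~\eqref{eq:formula} gives the limit.
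\end{proof}

Part (b) compares $\alpha_j$ with an isolated $M/M/1$ queue whose clock runs for the fraction $A_j$ of the time. By part (a), more stock at one location never increases the $\alpha_j$ of another. The next theorem shows when this effect can make decoupling arbitrarily slow. Put $\Lambda_j=\sum_{i\ne j}\lambda_i$.

\begin{thm}\label{thm:uniform}
Let the service rates be constant.
\begin{enumerate}
\item[(a)] If $\nu>\Lambda_j$, then for all base stock levels
\[
\alpha_j\ge\frac{\big(\sqrt{\mu_j}-\sqrt{\lambda_j}\big)^2\big(\sqrt{\nu}-\sqrt{\Lambda_j}\big)^2}{\nu+(J+1)\mu_j}.
\]
\item[(b)] Let $B=(J-1)b_j$ and suppose that $N=\min_{i\ne j}b_i\ge B$. Then
\[
\alpha_j\le\big(\sqrt{\mu_j}-\sqrt{\lambda_j}\big)^2\,\frac{\nu(B+1)}{\lambda_j}\left(\sum_{h=0}^{N-B}\Big(\frac{\Lambda_j}{\nu}\Big)^h\right)^{-1}.
\]
\end{enumerate}
Consequently,
\[
\inf_{\bv\in\N^J}\alpha>0\quad\Longleftrightarrow\quad\nu>\sum_{j\in\Jset}\lambda_j-\min_{j\in\Jset}\lambda_j.
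\]
\end{thm}

\begin{proof}
(a) Put
\[
r=\sqrt{\lambda_j\mu_j},\qquad \kappa=\kappa_j(r),\qquad \omega=\sqrt{\nu/\Lambda_j}>1,\qquad \delta=\big(\sqrt\nu-\sqrt{\Lambda_j}\big)^2,
\]
and let $S(\kv)=\sum_{i\ne j}(d_i-b_j)^+$. The function $S$ increases by one at rate at most $\Lambda_j$. If $S>0$, every replenishment decreases it by one. If $S=0$ and $k_j=0$, location $j$ has maximal deficit and is replenished at rate at least $\nu/J$. Therefore
\[
\Qr^{j,r}\,\omega^S\le-\delta\omega^S+\nu\ind{S=0},\qquad
\Qr^{j,r}\,\ind{k_j=0}\le r\ind{k_j>0}-\frac{\nu}{J}\ind{k_j=0,\,S=0}.
\]
Let $\varepsilon=\kappa/(Jr+\nu)$ and $\phi=1+\varepsilon\big(J\ind{k_j=0}+\omega^S\big)$. Since $1\le\phi\le(1+(J+1)\varepsilon)\omega^S$,
\[
\big(\Qr^{j,r}-\kappa I_j\big)\phi\le\big(\varepsilon(Jr+\nu)-\kappa\big)\ind{k_j>0}-\varepsilon\delta\omega^S
\le-\frac{\kappa\delta}{Jr+\nu+(J+1)\kappa}\,\phi.
\]
The claim follows from~\eqref{eq:formula} and $r+\kappa\le\mu_j$.

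(b) Let $W=\sum_{i\ne j}d_i$. Under $\Qr$ it increases at rate $\Lambda_j$ while $W<N$, and it decreases at rate at most $\nu$. The cut between the values $n$ and $n+1$ gives $\Lambda_j\theta(W=n)\le\nu\theta(W=n+1)$ for $n<N$. Hence
\[
\theta(W=n)\sum_{h=0}^{N-B}(\Lambda_j/\nu)^h\le1\qquad\text{for }0\le n\le B.
\]
Location $j$ can be replenished only if $W\le B$. Its withdrawals and replenishments balance in steady state, so $\lambda_jA_j\le\nu\theta(W\le B)$. Now apply Proposition~\ref{prop:mono}(b).

For the equivalence, note that its right side says $\nu>\Lambda_j$ for all $j$, so (a) applies to every location. If $\nu\le\Lambda_j$ for some $j$, fix $b_j$ and let $N\to\infty$ in (b).
\end{proof}

\begin{rem}
If $\nu<\Lambda_j$ and $b_j$ is fixed, the time scale $1/\alpha$ grows at least exponentially in $\min_{i\ne j}b_i$. The stationary queue length distribution $\xi$ is the same for all these networks.
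\end{rem}

\paragraph{Individual locations}

Let $Z^{-j}$ be the process $Z$ without the coordinate $X_j$. The decoupling of queue $j$ from the rest of the network is measured by
\[
\Delta_z^{j}(t)=\big\|P_z(Z(t)\in\cdot)-\xi_j\otimes P_z(Z^{-j}(t)\in\cdot)\big\|.
\]
Theorem~\ref{thm:main} might suggest that its rate is $\alpha_j$. This is true for a bottleneck but false in general.

\begin{prop}\label{prop:local}
Let the service rates be constant and let $z=(\zero,\kv)$. Then $t^{-1}\log\Delta_z^{j}(t)\to-\beta_j$, where
\[
\beta_j=-\min\big\{s(M(\wv)):\ w_j\ge\rho_j,\ w_i\ge1\text{ for }i\ne j\big\}\ \ge\ \alpha_j.
\]
\begin{enumerate}
\item[(a)] If $j$ is a bottleneck, then $\beta_j=\alpha_j$.
\item[(b)] Fix all parameters except the $\mu_i$ with $i\ne j$. If all these rates are sufficiently large, then $\beta_j=\alpha_j$. If one of them is sufficiently close to its demand rate $\lambda_i$, then $\beta_j>\alpha_j$.
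\end{enumerate}
\end{prop}

\begin{proof}
For $x\in\mathcal S$ put
\[
R_x^j(t)=\hP_x(\sigma>t,\ \tau_j<\infty)=\hE_x\big[\rho_j^{U_j(t)};\sigma>t\big],
\]
where we used $1-H_j(m)=\rho_j^m$. Let $x=(\one,\kv)$. We argue as in Proposition~\ref{prop:sandwich}, with the set $\{n_j=0\}$ for the lower bound, and obtain
\[
\xi_j(0)\,\hE_x\Big[\rho_j^{U_j(t)}\prod_{i\ne j}H_i(U_i(t));\sigma>t\Big]\le\xi(\zero)\Delta_z^{j}(t)\le\hE_x\big[\rho_j^{U_j(t)}H(U(t))\big].
\]
Since $\xi_i(0)\le H_i\le1$ on $\N$, this gives $\Delta_z^{j}(t)\asymp R_x^j(t)$.

Write the constraints as $w_i\ge\underline w_i$, $i\in\Jset$. A minimiser $\wv$ exists, because $s(M(\wv))\ge M(\wv)(\bv,\bv)$, which tends to infinity with $\max_iw_i$. The inequality $\beta_j\ge\alpha_j$ holds since $w_j^*>\rho_j$.

Let the counters move on $\mathbb Z$ without absorption, which changes nothing before $\sigma$. The martingale~\eqref{eq:martingale} then defines a tilted law $\widetilde P$. For $y=(\mv,\lv)\in\mathcal S$, up to factors bounded above and below independently of $y$ and $t$,
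\begin{equation}\label{eq:tilt}
R_y^j(t)\asymp e^{-\beta_jt}\,\wv^{\mv}\;\widetilde{\EE}_y\Big[\prod_i(\underline w_i/w_i)^{U_i(t)};\ \sigma>t\Big].
\end{equation}
The expectation is at most $1$, which gives $R_x^j(t)\le Ce^{-\beta_jt}$.

Under $\widetilde P$, the dual process is a Markov additive process with a finite irreducible background chain. The counter $U_i$ obeys the strong law of large numbers with drift $v_i=w_i\,\partial s(M(\wv))/\partial w_i$, see~\cite[Chapters~XI and~XIII]{asmussen}. As $\wv$ is a minimiser, $v_i\ge0$ for all $i$, and $v_i=0$ whenever $w_i>\underline w_i$.

Take $\varepsilon>0$, $N=\lceil\varepsilon t\rceil$ and $y=(N\one,\bv)$. With $\widetilde P_y$-probability tending to one, $|U_i(t')-N-v_it'|<N$ for all $i$ and all $t'\le t$. On this event $\sigma>t$, and $U_i(t)<2N$ whenever $w_i>\underline w_i$. So~\eqref{eq:tilt} gives $R_y^j(t)\ge c^Ne^{-\beta_jt}$ for large $t$. Under $\hP_x$, the state $y$ is reached before $\sigma$ with probability at least $c^N$, by replenishments followed by upward jumps. Neither constant depends on $\varepsilon$. Since $R_y^j$ is non-increasing, $R_x^j(t)\ge c^{2N}e^{-\beta_jt}$. Letting $\varepsilon\downarrow0$ proves the limit.

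(a) We have $R_x^j(t)\ge\hP_x(t<\sigma=\tau_j<\infty)$, and~\eqref{eq:constant} is positive.

(b) Let $\wv^0$ have the coordinate $w_j^*$ at $j$ and $1$ elsewhere. Let $\psi_j$ be the left Perron vector of $M(\wv^0)=M_j(w_j^*)$ with $\psi_j\phi_j=1$. Neither vector depends on the $\mu_i$ with $i\neq j$. At $\wv^0$ the derivative of $s(M(\wv))$ in $w_j$ is zero, and its derivative in $w_i$ is
\begin{equation}\label{eq:derivative}
\mu_i\,\psi_jI_i\phi_j-\lambda_i\,\psi_jD_i\phi_j,\qquad i\ne j.
\end{equation}
If all these $\mu_i$ are large, the derivatives~\eqref{eq:derivative} are positive. By Kingman's theorem~\cite{kingman61}, the spectral radius of a non-negative matrix whose entries are log-convex or zero is log-convex. Applied to $M(\wv)$ plus a large multiple of the identity, it shows that $s(M(\wv))$ is convex in $(\log w_i)_{i\in\Jset}$. So $\wv^0$ is a constrained minimiser, and $\beta_j=\alpha_j$.

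For the last claim it suffices to prove $\psi_jD_i\phi_j>\psi_jI_i\phi_j$. Then~\eqref{eq:derivative} is negative for $\mu_i$ close to $\lambda_i$, and $\wv^0$ is not a minimiser. Let $r=\lambda_j/w_j^*$ and $\kappa=\kappa_j(r)>0$. The entry $\phi_j(\kv)$ is proportional to $\lim_te^{\alpha_jt}\EE^{j,r}_{\kv}e^{-\kappa L_j(t)}$. By Lemma~\ref{lem:coupling} it is non-increasing in $\kv$, so $D_i\phi_j\ge I_i\phi_j$.

Now couple two copies started in $\bv$ and $\bv-\ev_i$. With positive probability, the events up to time $1$ are a demand at $j$, a supply event with $i$ ranked first, and $b_j-1$ further demands at $j$. After these events, location $j$ has stock in the first copy and none in the second. The identity
\[
\phi_j(\kv)=e^{\alpha_j}\,\EE_{\kv}^{j,r}\big[e^{-\kappa L_j(1)}\phi_j(\hY(1))\big]
\]
therefore gives $\phi_j(\bv)<\phi_j(\bv-\ev_i)$. As $\psi_j$ is positive, the required strict inequality follows.
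\end{proof}

\end{document}
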